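# A Short Regret Analysis of the Doubly-Robust Lasso Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

The Doubly-Robust Lasso Bandit of Kim and Paik (2019) is an algorithm for linear contextual bandits in which only $s_0$ of the $d$ context variables affect the reward. Their main theorem bounds its regret over $T$ rounds by $O(s_0\sqrt T\log(dT))$ with high probability, for any number of arms. We give a short, self-contained proof of this theorem for the same algorithm and assumptions. The proof never establishes a compatibility condition for the sample Gram matrix. Instead, the sampling error of that matrix is absorbed by the $L_1$ penalty, which gives one deterministic error bound valid from the first round. The argument also shows that the initial uniform sampling phase is unnecessary and that $\log(dT)$ can be replaced by its square root.

## 1 Introduction

In a contextual bandit problem, a learner sees a covariate vector for each arm, pulls one arm, and observes only that arm's reward. When the covariates are high-dimensional and the regression parameter is sparse, the Lasso (Tibshirani, 1996) is a natural estimator. Its fast rate, however, requires a well-conditioned design, and the contexts chosen by the learner need not provide one.

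Kim and Paik (2019) avoid this obstacle by regressing on the average of the contexts, which is i.i.d. over time. The corresponding response is unobserved, so they replace it by a doubly-robust (DR) pseudo-reward (Bang and Robins, 2005) built from the previous estimate. This creates a feedback loop: accurate estimates give stable pseudo-rewards, which in turn give accurate estimates.

Their proof imports two results of Bastani and Bayati (2020). One transfers compatibility from the population Gram matrix to the sample Gram matrix after a waiting time $z_T$. The other is an oracle inequality for adapted sub-Gaussian noise. These are joined by a chain of conditional probability bounds starting at $z_T$. Two further points need attention in that argument. The estimates before time $z_T$ enter the pseudo-rewards but are not controlled. Also, the pseudo-rewards are treated as sub-Gaussian on the strength of a variance bound.

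Our starting point is that the basic inequality of the Lasso bounds the $L_1$ error by $4\|\beta\|_1$, with no condition on the design. This crude bound lets us replace the sample Gram matrix by the population matrix in one line. It also controls the early estimates and closes the feedback loop.

The contributions are the following.

- We prove Theorem 4.1 of Kim and Paik (2019) from two elementary lemmas and a Chernoff bound. The only results quoted are Hoeffding's lemma and inequality.
- We dispense with sample compatibility, its waiting time, and conditioning on past success. The two points above need no separate treatment.
- We obtain regret $O(s_0\sqrt{T\log(dT)})$, even without an initial uniform phase.

### 1.1 Related Work

We know of no other proof of the theorem for this algorithm. Oh et al. (2021) and Lee et al. (2025) analyze different Lasso bandits under additional assumptions on the contexts, and both establish sample compatibility.

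Our ingredients have precedents. The basic inequality is classical (Bühlmann and van de Geer, 2011, Chapter 6). Loh and Wainwright (2012) absorb a term proportional to the squared $L_1$ error into the penalty, using an explicit $L_1$ constraint on the estimator. Kim et al. (2021) let a ridge penalty absorb the Gram matrix error in a low-dimensional DR bandit, assuming a bounded imputation estimator. Here the required bound is derived rather than imposed.

The exponential moment calculation is of the type used by Freedman (1975) and, for importance weights, by Auer et al. (2002). Switching off the noise when an iterate leaves a prescribed ball is a familiar device in stochastic optimization (e.g., Sadiev et al., 2023). The feedback idea and the final division of the rounds into three groups are due to Kim and Paik (2019).

## 2 Settings and Assumptions

At time $t=1,\dots,T$, the learner sees contexts $b_1(t),\dots,b_N(t)\in\mathbb R^d$, pulls arm $a(t)$, and observes
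$$r_{a(t)}(t)=b_{a(t)}(t)^\top\beta+\eta_{a(t)}(t).$$
The support $S$ of $\beta$ has size $s_0$, with $1\le s_0<d$. If $a^*(t)$ maximizes $b_i(t)^\top\beta$, the regret is
$$R(T)=\sum_{t=1}^T\big(b_{a^*(t)}(t)-b_{a(t)}(t)\big)^\top\beta .$$
Let $\mathcal F_{t-1}$ be generated by the observations before time $t$ and the contexts at time $t$. Write
$$\bar b(t)=\frac1N\sum_{i=1}^Nb_i(t),\qquad \Sigma=\mathbb E[\bar b(t)\bar b(t)^\top],\qquad u_t=\sqrt{\frac{\log(dt)}{t}}.$$
The assumptions are those of Kim and Paik (2019).

**A1. Bounded norms.** $\|b_i(t)\|_2\le1$ and $\|\beta\|_2\le1$.

**A2. IID contexts.** The tuples $(b_1(t),\dots,b_N(t))$ are i.i.d. over $t$.

**A3. Compatibility.** There is $\phi_1>0$ such that, with $\kappa=s_0/\phi_1^2$,
$$\|v_S\|_1^2\le\kappa\, v^\top\Sigma v\qquad\text{whenever }\|v_{S^c}\|_1\le3\|v_S\|_1 .$$

**A4. Sub-Gaussian error.** For a constant $c_0$ and some $0<R\le c_0(\log T/T)^{1/4}$,
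$$\mathbb E\big[e^{\theta\eta_{a(t)}(t)}\mid\mathcal F_{t-1},a(t)\big]\le e^{\theta^2R^2/2}\qquad\text{for all }\theta\in\mathbb R.$$

The conditioning in A4 is implicit in the original paper, where it is needed for the pseudo-reward to be unbiased.

We record two consequences. First, average A3 over vectors $v$ with independent random signs on $S$ and zeros elsewhere. This gives $s_0^2\le\kappa\operatorname{tr}\Sigma\le\kappa$, so
$$\kappa\ge1,\qquad s_0\le\phi_1^{-2}.\tag{1}$$
Kim et al. (2021) use a similar trace bound. Second, $d\ge2$ implies $u_t\le u_{t-1}\le\sqrt2\,u_t$ for $t\ge2$. Hence A4 gives
$$R\le c_0,\qquad R^2\le c_0^2u_t\quad(t\le T).\tag{2}$$

We use two facts from Hoeffding (1963). If $X\in[a,b]$, then $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2(b-a)^2/8}$ (Hoeffding's lemma). A sum of $n$ independent such variables exceeds its mean by more than $x>0$ with probability at most $e^{-2x^2/(n(b-a)^2)}$ (Hoeffding's inequality).

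## 3 Doubly-Robust Lasso Bandit

We prove one lemma for each direction of the feedback loop and then recall the algorithm.

### 3.1 Lasso inequality with the population Gram matrix

The first lemma is deterministic and holds for every sample size.

**Lemma 3.1.** *Assume A1 and A3. Let $y_\tau=x_\tau^\top\beta+\varepsilon_\tau$ for $\tau\le t$, and let $\hat\Sigma_t=\frac1t\sum_{\tau\le t} x_\tau x_\tau^\top$. For $\lambda>0$, let $\hat\beta$ minimize $\frac1t\sum_{\tau\le t}(y_\tau-x_\tau^\top v)^2+\lambda\|v\|_1$ over $v$. If*
$$\Big\|\frac1t\sum_{\tau\le t}\varepsilon_\tau x_\tau\Big\|_\infty\le\frac\lambda4
\qquad\text{and}\qquad
\max_{j,k}\big|(\hat\Sigma_t-\Sigma)_{jk}\big|\le\frac{\lambda}{8\sqrt{s_0}},\tag{3}$$
*then $\|\hat\beta-\beta\|_1\le\min(4\sqrt{s_0},\,8\kappa\lambda)$.*

*Proof.* Put $\Delta=\hat\beta-\beta$. Comparing the objective at $\hat\beta$ and at $\beta$, and using the first part of (3), gives
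$$\Delta^\top\hat\Sigma_t\Delta\le\tfrac\lambda2\|\Delta\|_1+\lambda\big(\|\beta\|_1-\|\beta+\Delta\|_1\big).$$
Add $\frac\lambda2\|\Delta\|_1$ to both sides and apply $|a|+|b|-|a+b|\le2\min(|a|,|b|)$ in each coordinate:
$$\Delta^\top\hat\Sigma_t\Delta+\tfrac\lambda2\|\Delta\|_1\le2\lambda\min\big(\|\beta\|_1,\|\Delta_S\|_1\big).\tag{4}$$
Thus $\|\Delta\|_1\le4\|\beta\|_1\le4\sqrt{s_0}$. Also $\|\Delta\|_1\le4\|\Delta_S\|_1$, so A3 applies to $\Delta$. By the second part of (3),
$$\Delta^\top(\Sigma-\hat\Sigma_t)\Delta\le\frac{\lambda}{8\sqrt{s_0}}\|\Delta\|_1^2\le\tfrac\lambda2\|\Delta\|_1 .$$
The left side of (4) is therefore at least $\Delta^\top\Sigma\Delta\ge\|\Delta_S\|_1^2/\kappa$. Hence $\|\Delta_S\|_1\le2\kappa\lambda$ and $\|\Delta\|_1\le8\kappa\lambda$. ∎

### 3.2 Doubly-robust pseudo-reward

Let $\pi_i(t)=\mathbb P(a(t)=i\mid\mathcal F_{t-1})$, and let $\hat\beta(t-1)$ be the current estimate. The pseudo-reward and its error are
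$$\hat r(t)=\bar b(t)^\top\hat\beta(t-1)+\frac{r_{a(t)}(t)-b_{a(t)}(t)^\top\hat\beta(t-1)}{N\pi_{a(t)}(t)},
\qquad \varepsilon_t=\hat r(t)-\bar b(t)^\top\beta .$$
Because of the inverse weight, $\varepsilon_t$ need not have a bounded sub-Gaussian parameter. A bound on its moment generating function near zero is enough for our purpose.

**Lemma 3.2.** *Assume A1 and A4, and condition on $\mathcal F_{t-1}$. Suppose that $\|\hat\beta(t-1)-\beta\|_1\le D$ and that $\pi_i(t)\ge\gamma/N>0$ for all $i$. If $\gamma=1$ or $|\theta|(D+R)\le\gamma$, then*
$$\mathbb E[e^{\theta\varepsilon_t}\mid\mathcal F_{t-1}]\le\exp\big(\theta^2(D+R)^2/\gamma\big).$$

*Proof.* Put $w_i=1/(N\pi_i(t))\le1/\gamma$ and $g_i=b_i(t)^\top(\beta-\hat\beta(t-1))\in[-D,D]$. Let $\bar g$ be the average of the $g_i$. Dropping the time index, we have $\varepsilon_t=w_a(g_a+\eta_a)-\bar g$. By A4,
$$\mathbb E[e^{\theta\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{-\theta\bar g}\sum_i\pi_i\exp\big(\theta w_ig_i+\tfrac12\theta^2w_i^2R^2\big).$$
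If $\gamma=1$, every $w_i$ equals $1$, and Hoeffding's lemma gives the claim.

Otherwise, note that $e^x\le1+x+x^2$ on $[-1,1]$. For $r\ge0$ and $|p|+r\le1$, it follows that
$$e^{p+r^2/2}\le1+p+\tfrac12r^2+(|p|+\tfrac12r)^2\le1+p+(|p|+r)^2 .$$
Apply this with $p=\theta w_ig_i$ and $r=|\theta|w_iR$. Since $\pi_iw_i=1/N$, the sum over $i$ is at most $1+\theta\bar g+\theta^2(D+R)^2/\gamma$. The claim follows from $1+x\le e^x$. ∎

### 3.3 Doubly-Robust Lasso Bandit algorithm

The algorithm of Kim and Paik (2019) has inputs $\lambda_1,\lambda_2>0$ and a length $z\ge0$ for the initial uniform phase. Set
$$\lambda_{2t}=\lambda_2u_t,\qquad
\gamma_t=\begin{cases}1,&t\le z,\\ \min(1,\lambda_1u_t),&t>z.\end{cases}$$

**Algorithm 1.** Start from $\hat\beta(0)=0$. For $t=1,\dots,T$:

1. Draw an independent $m_t\sim\mathrm{Ber}(\gamma_t)$. If $m_t=1$, pull a uniformly random arm. Otherwise pull an arm maximizing $b_i(t)^\top\hat\beta(t-1)$.
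2. Observe the reward and form $\hat r(t)$.
3. Let $\hat\beta(t)$ minimize $\frac1t\sum_{\tau\le t}(\hat r(\tau)-\bar b(\tau)^\top v)^2+\lambda_{2t}\|v\|_1$ over $v$.

Ties are broken by a fixed measurable rule. By construction, $\pi_i(t)\ge\gamma_t/N$ for every arm.

## 4 Regret analysis

Given $\lambda_1$ and $\delta$, define
$$B=4\sqrt{s_0}+c_0+\frac{c_0}{\sqrt{\lambda_1}},\qquad q_t=2+\frac{\log(5/\delta)}{\log(dt)} .$$
The sequence $q_t$ decreases, $q_1\le\log_2(20/\delta)$, and $(dt)^{-q_t}=\delta/(5d^2t^2)$.

**Theorem 4.1** (Kim and Paik, 2019). *Assume A1–A4. Let $\lambda_1>0$ and $0<\delta'<\delta<\frac12$, and put $C(\phi_1)=\min\big(0.5,\frac{\phi_1^2}{256s_0}\big)$. Run Algorithm 1 with*
$$z=z_T:=\frac{\max\big(3\log d,\ \log(T^2/\delta')\big)}{C(\phi_1)^2},\qquad
\lambda_2=16B\sqrt{q_1}+\frac{2^{12}\kappa Bq_1}{\lambda_1}.\tag{5}$$
*Then, with probability at least $1-2\delta$,*
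$$R(T)\le z_T+\frac{\sqrt{128}}{\phi_1^2}s_0\tilde R\sqrt T\log\Big(\frac{edT^2}{\delta-\delta'}\Big)+\lambda_1\sqrt T\log(dT)+\sqrt{\frac T2\log\frac1\delta},\tag{6}$$
*where $\tilde R=O(1)$ depends only on $\phi_1,c_0,\lambda_1,\delta,\delta'$. In particular, $R(T)=O(s_0\sqrt T\log(dT))$.*

The value of $z_T$ is the original one, and (5) makes the penalty constant explicit. As in the original paper, $\tilde R$ is not an absolute constant. There it comes from bounding the ratio of the Lasso error to the exploration probability, a ratio that involves $s_0/\phi_1^2$, $\lambda_1$ and $\delta-\delta'$. Our explicit value is given in Section B of the Supplementary Material, and (1) bounds its dependence on $s_0$ in terms of $\phi_1$. Section C shows that another choice of $z$ and $\lambda_2$ also removes the dependence on $\delta$ and $\delta'$.

### 4.1 Outline of proof for Theorem 4.1

Lemma 3.1 suggests the error radius
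$$D_t=\min\big(4\sqrt{s_0},\,12\kappa\lambda_{2t}\big).$$
Multiplying its two bounds gives $D_t^2\le48\sqrt{s_0}\,\kappa\lambda_2u_t$. The variance factor $(D_t+R)^2/\gamma_t$ in Lemma 3.2 is therefore bounded uniformly in $t$ and grows at most *linearly* in $\lambda_2$. The noise condition in (3) tolerates a variance *quadratic* in $\lambda_2$. A large constant $\lambda_2$ thus closes the loop, as the next lemma states.

**Lemma 4.2.** *Assume A1–A4, and suppose that*
$$\lambda_2\ge16B\sqrt{q_1},\qquad \lambda_1\lambda_2\ge2^{12}\kappa q_t(D_t+R)\quad\text{for }z<t\le T.\tag{7}$$
*Then, with probability at least $1-\delta$, we have $\|\hat\beta(t-1)-\beta\|_1\le D_t$ for all $1\le t\le T$.*

Since $D_t+R\le B$, the value of $\lambda_2$ in (5) satisfies (7) for every $z\ge0$. The theorem follows by charging $2D_t$ to each greedy round and $2$ to each uniform round. Complete proofs are in Sections A and B.

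## 5 Concluding remarks

The penalty in the DR Lasso Bandit controls both the noise in the pseudo-rewards and the sampling error of the design. Using it for both makes sample compatibility unnecessary. Inequality (9) below gives regret $O(s_0\sqrt{T\log(dT)})$ even for $z=0$, in which case none of the inputs depends on $T$. We have not optimized the constants.

# Supplementary Material

## A Proof of Lemma 4.2

Let $E_\tau=\{\|\hat\beta(\tau-1)-\beta\|_1\le D_\tau\}$, which belongs to $\mathcal F_{\tau-1}$. Put $x_\tau=\bar b(\tau)$ and $\tilde\varepsilon_\tau=\varepsilon_\tau I(E_\tau)$. We first establish (3) for the truncated errors $\tilde\varepsilon_\tau$, and then show that no truncation occurs.

**Concentration.** Fix $t\le T$, put $\theta=8q_tu_t/\lambda_2$, and let $\tau\le t$. If $\gamma_\tau<1$, then $\tau>z$ and $\gamma_\tau=\lambda_1u_\tau$. In this case (7) gives $\theta(D_\tau+R)\le\gamma_\tau$, because $q_tu_t\le q_\tau u_\tau$ and $\kappa\ge1$. Using $D_\tau\le12\kappa\lambda_2u_\tau$ and (2), and then (7), we also get
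$$\frac{(D_\tau+R)^2}{\gamma_\tau}\le\frac{24\kappa\lambda_2D_\tau}{\lambda_1}+\frac{2c_0^2}{\lambda_1}
\le\frac{\lambda_2^2}{128q_\tau}+\frac{\lambda_2^2}{128q_1}\le\frac{\lambda_2^2}{64q_t}.$$
If $\gamma_\tau=1$, the left side is at most $B^2$, so the same final bound holds.

On $E_\tau$, apply Lemma 3.2 with parameter $\pm\theta x_{\tau j}$, noting that $|x_{\tau j}|\le1$. Off $E_\tau$, we have $\tilde\varepsilon_\tau=0$. In both cases,
$$\mathbb E\big[\exp(\pm\theta x_{\tau j}\tilde\varepsilon_\tau)\mid\mathcal F_{\tau-1}\big]\le\exp\Big(\frac{\theta^2\lambda_2^2}{64q_t}\Big)=\exp(q_tu_t^2).$$
The tower property and Markov's inequality give, for each coordinate $j$ and each sign,
$$\mathbb P\Big(\pm\frac1t\sum_{\tau\le t}\tilde\varepsilon_\tau x_{\tau j}>\frac{\lambda_{2t}}4\Big)
\le\exp\Big(tq_tu_t^2-\frac{\theta t\lambda_{2t}}4\Big)=(dt)^{-q_t}.$$
Each entry of $\hat\Sigma_t$ is an average of i.i.d. variables in $[-1,1]$. By Hoeffding's inequality and the first part of (7),
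$$\mathbb P\Big(\pm(\hat\Sigma_t-\Sigma)_{jk}>\frac{\lambda_{2t}}{8\sqrt{s_0}}\Big)\le(dt)^{-\lambda_2^2/(128s_0)}\le(dt)^{-q_t}.$$
There are $2d+2d^2\le3d^2$ such events for each $t$, so their union over all $t$ has probability at most
$$\sum_{t\ge1}3d^2\cdot\frac{\delta}{5d^2t^2}=\frac{\pi^2}{10}\,\delta<\delta.\tag{8}$$

**Induction.** Fix an outcome outside the union in (8). The event $E_1$ holds, since $\|\beta\|_1\le\sqrt{s_0}\le D_1$. If $E_1,\dots,E_t$ hold, then $\tilde\varepsilon_\tau=\varepsilon_\tau$ for all $\tau\le t$, so (3) holds with $\lambda=\lambda_{2t}$. Lemma 3.1 and $u_t\le\sqrt2\,u_{t+1}$ yield
$$\|\hat\beta(t)-\beta\|_1\le\min(4\sqrt{s_0},\,8\kappa\lambda_{2t})\le D_{t+1},$$
which is $E_{t+1}$. ∎

## B Proof of Theorem 4.1

Consider any inputs satisfying (7). We use $\sum_{t\le T}u_t\le2\sqrt{T\log(dT)}$ and divide the rounds into three groups.

(a) There are at most $\min(z,T)\le\sqrt{zT}$ rounds with $t\le z$. By A1, each costs at most $2$.

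(b) By Hoeffding's inequality, with probability at least $1-\delta$ there are at most $2\lambda_1\sqrt{T\log(dT)}+\sqrt{(T/2)\log(1/\delta)}$ rounds with $t>z$ and $m_t=1$. Each costs at most $2$.

(c) In the remaining rounds, $a(t)$ maximizes $b_i(t)^\top\hat\beta(t-1)$. On the event of Lemma 4.2, such a round costs at most
$$\big(b_{a^*(t)}(t)-b_{a(t)}(t)\big)^\top\big(\beta-\hat\beta(t-1)\big)\le2D_t\le24\kappa\lambda_2u_t .$$

Write $L=\log\big(edT^2/(\delta-\delta')\big)$, so that $L\ge\max\{1,\log(dT),\log(1/\delta)\}$. Summing the three groups, with probability at least $1-2\delta$,
$$\begin{aligned}
R(T)&\le2\sqrt{zT}+(4\lambda_1+48\kappa\lambda_2)\sqrt{T\log(dT)}+\sqrt{2T\log(1/\delta)}\\
&\le2\sqrt{zT}+48\kappa(1+\lambda_1+\lambda_2)\sqrt{TL}.
\end{aligned}\tag{9}$$

Now take the inputs (5). By (1), $C(\phi_1)=1/(256\kappa)$, so $z_T\le3(256\kappa)^2L\log(e/\delta')$. Hence (9) gives
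$$R(T)\le\sqrt{128}\,\kappa\tilde R\sqrt{TL},\qquad \tilde R=80\sqrt{\log(e/\delta')}+5(1+\lambda_1+\lambda_2).$$
This is at most the second term of (6). Finally, $q_1\le\log_2(20/\delta)$, and (1) gives $\sqrt{s_0}\le\phi_1^{-1}$ and $\kappa\le\phi_1^{-4}$. So $\tilde R$ may be replaced by an upper bound that depends only on $\phi_1,c_0,\lambda_1,\delta,\delta'$. ∎

## C A constant independent of the confidence level

This section is not needed for Theorem 4.1.

With $z=z_T$, the constant $\tilde R$ in (6) cannot be independent of $\delta'$. Take $d=2$, $N=4$, $\beta=b_1(t)=(1,0)^\top$ and $b_i(t)=-\beta$ for $i>1$, so that A3 holds with $\phi_1=\frac12$. Fix $\delta$, and for large $T$ choose $\delta'<\delta/2$ with $z_T=T$. Then $R(T)/T\to\frac32$ in probability, whereas the right side of (6) is $T+o(T)$ if $\tilde R$ stays bounded.

A different tuning removes the dependence on both $\delta$ and $\delta'$, for every $\lambda_1>0$. Choose $K=K(\kappa,\lambda_1)\ge1$ so large that $2^{12}\kappa\big(24\kappa/K+\sqrt{2/K}\big)\le\lambda_1$, and set
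$$z=(KL)^2,\qquad\lambda_2=16B\sqrt{q_1}.$$
For $z<t\le T$, we have $q_tu_t=\log(5d^2t^2/\delta)/\sqrt{t\log(dt)}\le2L/\sqrt t\le2/K$. By (2),
$$q_t(D_t+R)\le12\kappa\lambda_2q_tu_t+c_0\sqrt{q_1}\sqrt{q_tu_t}\le\lambda_2\big(24\kappa/K+\sqrt{2/K}\big),$$
so (7) holds. Moreover, $q_1\le3L$ gives $\lambda_2\le28B\sqrt L$. Inequality (9) then yields (6) with
$$\tilde R=K+5(1+\lambda_1+28B).$$
By (1), this is bounded in terms of $\phi_1$, $c_0$ and $\lambda_1$ alone. ∎
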